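# On the Limits of Linear Transitions: Memorization vs. Retrieval in Deep State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that has memorized a table of labels should need recurrent memory only for the entries that its context currently contradicts. We show that State Space Models (SSMs) of bounded depth cannot make this saving on long contexts, whichever linear transitions they use. The task is to retrieve the latest label of one of $P$ keys, when at most $s$ keys at a time disagree with their memorized labels. One nonlinear recurrent layer solves it with $O(s\log P)$ bits. Now take $D$ linear recurrent layers, with arbitrary input-dependent matrices and arbitrary continuous maps between layers. The least state dimension that solves the task robustly at all lengths is exactly $P$ when $D\le s$, and at most $3s$ when $D=s+1$. At length $L$ and fixed $D\le s$, memory of order $\min\{P,L^{1/D}\}$ is necessary, and the exponent is correct up to one layer. Finally, let labels be flipped independently with probability $\epsilon$. We give a key distribution on which fixed-depth linear networks need memory about $\sqrt\epsilon P$ to improve appreciably on memorization, while a nonlinear layer is nearly exact with about $\epsilon P$.

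## 1 Introduction

Linear recurrent architectures process a sequence with a fixed-size state. Their weakness at retrieval has motivated increasingly rich state transitions, from the scalar and diagonal gates of Mamba (Gu and Dao, 2023) to the matrices of Gated DeltaNet (Yang et al., 2024). All of these updates are affine in the state, which is what allows parallel training.

Tong et al. (2026) study a retrieval task in which the context occasionally contradicts a fixed table of labels. They show that a scalar gate can hold a model at the memorization solution for a long time, even when its state is large enough for retrieval. They leave open whether optimal long-context retrieval calls for higher-dimensional linear transitions, or even for nonlinear ones. We answer this for the long-context form of their task, in which keys recur and the latest label counts. At bounded depth, nonlinear transitions are necessary, and they can save an exponential amount of memory. We prove three results.

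- **An exact depth threshold.** Suppose at most $s$ of the $P$ labels are contradicted at any time. A linear network with at most $s$ layers that works at all lengths needs $P$ state coordinates, as many as it would need with nothing memorized. With $s+1$ layers, $3s$ coordinates suffice. The lower bound holds in exact real arithmetic.
- **A tradeoff at finite length.** For fixed $D\le s$, accuracy $2/3$ at length $L$ requires memory $\Omega(\min\{P,L^{1/D}\})$. A network with one more layer attains the exponent $1/D$.
- **Memorization can be optimal.** Under independent label flips, we give a distribution on which no small linear network of a given depth asymptotically beats a model that ignores its context. No initialization or optimizer can change this.

**Related work.** Capacity bounds for copying (Jelassi et al., 2024) apply equally to linear and nonlinear recurrences. The closest separations between the two concern one-dimensional models (Zattra et al., 2026), rest on complexity conjectures (Merrill et al., 2026), or use function composition with more hops than layers (Zubić et al., 2026). Our task is a single lookup. Our bounds need no conjecture and allow all transition matrices. Appendix A discusses these works and the origins of our techniques.

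## 2 Theory: Retrieval of exceptions to memorized labels

This section gives the setting and the results. All proofs are in Appendix B.

### 2.1 Task

There are $P$ keys with fixed labels $y(k)\in\{\pm1\}$, which the model may store in its weights. A context token is one of the following:

- a *confirmation* $k^+$, showing key $k$ with label $y(k)$;
- a *flip* $k^-$, showing key $k$ with label $-y(k)$;
- a blank.

After the context, the model receives a query $q$. It must output the label at the last occurrence of $q$, or $y(q)$ if there is none.

The *exceptions* $E(w)$ of a word $w$ are the keys whose last occurrence in $w$ is a flip. The task is to decide whether $q\in E(w)$. A context is *$s$-sparse* if each of its prefixes has at most $s$ exceptions. *Memorization* is the rule that always answers $y(q)$.

### 2.2 Model

A *linear network* of depth $D$ has state $h=(h^1,\dots,h^D)$, with $h^i\in\mathbb R^{n_i}$ and total dimension $N=\sum_i n_i$. It starts from a fixed state and reads token $x_t$ by

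$$h^i_t=A_i(x_t,h^{<i}_{t-1})\,h^i_{t-1}+b_i(x_t,h^{<i}_{t-1}).\tag{1}$$

The matrices $A_i$ and offsets $b_i$ are arbitrary continuous functions. The output is any function of the final state and the query. We allow $n_i=0$, so depth $D$ includes smaller depths.

The updated lower state $h_t^{<i}$ is a continuous function of $(x_t,h^{<i}_{t-1})$. Hence (1) covers stacks of Mamba, gated linear attention and DeltaNet recurrences, with any number of heads and with MLPs and residual connections between them. A short convolution is a shift register and counts as a layer. Conversely, a layer can pass its previous state upward by keeping a copy, which at most doubles $N$.

The restriction in (1) is that the coefficients of a layer cannot depend on that layer's own state. Without this restriction, the task is easy. Write $d=\lceil\log_2(P+1)\rceil$.

**Proposition 1 (State-dependent gates).** *One recurrent layer with $sd$ binary coordinates and $s$ scalar gates, which may read the layer's state, is correct on all $s$-sparse contexts.*

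### 2.3 Retrieval at all lengths

A network *solves $s$-sparse retrieval at all lengths* if two conditions hold.

1. Its states on $s$-sparse contexts form a bounded set.
2. For some $\gamma>0$, any two $s$-sparse contexts with different exception sets end in states at distance at least $\gamma$.

Given the first condition, the second is necessary for any continuous readout to be correct with a positive margin. The bound and $\gamma$ may depend arbitrarily on the network.

**Proposition 2 (Depth threshold).** *Let $N^*(P,s,D)$ be the least dimension of a depth-$D$ linear network that solves $s$-sparse retrieval at all lengths, where $s,D\ge1$. Then*

$$N^*(P,s,D)=P\quad\text{if }D\le s,\qquad\qquad N^*(P,s,D)\le 3s\quad\text{if }D\ge s+1.$$

*In the second case, $s(2d+1)$ binary coordinates also suffice.*

The difficulty lies in freeing memory. A confirmation of $k$ should release a slot only if that slot holds $k$, and a layer cannot make its update depend on this test. A higher layer can perform the test, but it then faces the same problem with its own slots.

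Our proof makes this obstruction precise for arbitrary encodings. Using one spare exception, we build long words that act as flips and confirmations while returning the first layer to a fixed state. This removes one layer from the network, and we repeat.

**Interim summary.** At unbounded length, memorized labels save no state at all until the depth exceeds the number of simultaneous exceptions. The proof uses limits of long, network-dependent contexts. We next obtain bounds at explicit lengths, under distributions that do not depend on the weights.

### 2.4 Retrieval at finite length

A linear layer can compose the updates for a block of tokens without knowing its own incoming state. This is the only property we use from now on.

A *stack* is any recurrence that computes $h^i_t$ from $t$, $x_t$, $h^{\le i}_{t-1}$ and fresh independent randomness. It has *$B$-bit summaries* at length $L$, where $B\ge1$, if the following holds. For every interval of positions and every $i$, the outgoing state $h^{\le i}$ can be sampled in two stages:

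1. A message $Z$ with at most $2^B$ values is drawn using only the interval's tokens and the incoming $h^{<i}$.
2. The outgoing state is drawn using only $Z$ and the incoming $h^{\le i}$.

The sample must be within total variation $1/L$ of the true law, for all tokens and all reachable incoming states.

Linear networks have short summaries under mild conditions, even if their coefficients depend on $t$. For $\Lambda\ge2$, call a linear network *$\Lambda$-regular* if:

- the initial state and all offsets have norm at most $\Lambda$;
- every product of at most $L$ transition matrices from one layer has operator norm at most $\Lambda$;
- the maps $A_i,b_i$ and the output probabilities are $\Lambda$-Lipschitz in the state.

These bounds are needed only within distance $1$ of the reachable states. The second holds for all non-expansive transitions.

Let $M$ be the number of matrix and offset entries needed to list a composed update for every layer. Always $M\le N^2+N$. For diagonal transitions, and for delta-rule heads whose key dimension is at most their value dimension, $M\le2N$.

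**Proposition 3 (Linear networks have short summaries).** *For every $\Lambda$-regular linear network and every $\zeta\in(0,1)$, there is a stack of the same depth with $O(MD\log(\Lambda LN/\zeta))$-bit summaries whose output probabilities are within $\zeta$ of the network's on every context of length $L$.*

For the standard architectures at fixed depth, $B$ is therefore at most the state size times a logarithm. Below, accuracy means the expected probability assigned to the correct label.

**Proposition 4 (Memory, depth and length).** *Let $m\ge2$ be an integer.*

*(a) If $P\ge Dm$ and $L\ge3m^D$, there is a distribution on $D$-sparse contexts of length $L$ and queries on which every depth-$D$ stack with $B$-bit summaries has accuracy at most*

$$\frac12+2D\sqrt{B/m}.$$

*(b) For every $s$, there is a linear network of depth $D+1$, with position-dependent coefficients, that is correct on all $s$-sparse contexts of length at most $m^D$. It has $2smD$ coordinates and $O(Dms^2\log(mP))$-bit summaries.*

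For fixed $D\le s$, part (a) shows that accuracy $2/3$ requires $B=\Omega(\min\{P,L^{1/D}\})$. The nonlinear layer of Proposition 1 is exact on the same distribution with $O(\log P)$ bits.

### 2.5 Retrieval under random flips

We now flip every label independently with probability $\epsilon$, as Tong et al. do. The sequence of keys is independent of the flips. It resembles a document with nested sections, in each of which keys gradually drop out of use.

Fix $m\ge2$, and define *passages* on a key set $U\subseteq[P]$ recursively.

- A level-$0$ passage has $P$ positions. Position $k$ holds key $k$ if $k\in U$, and a blank otherwise.
- For a level-$(i+1)$ passage, each $k\in U$ draws an independent uniform $J_k\in[m]$. Set $U_j=\{k\in U:J_k\ge j\}$. Concatenate conditionally independent level-$i$ passages on $U_1,\dots,U_m$.

The context is a level-$D$ passage on $[P]$, so $L=Pm^D$. The query is uniform in $[P]$ and independent of the context. Every key occurs, so memorization has error exactly $\epsilon$.

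**Proposition 5 (Memorization is optimal).** *Let $1/P\le\epsilon\le1/2$ and $m=\lceil\epsilon^{-1/2}\rceil$. Every depth-$D$ stack with $B$-bit summaries has error at least*

$$\epsilon\left(1-21\cdot2^D\sqrt{\frac{B\ln(1/\epsilon)}{\sqrt\epsilon\,P}}\right).$$

*One layer with state-dependent gates and $O((\epsilon P+\log L)\log P)$ bits has error at most $\epsilon^2$.*

For example, fix $D$ and take $\epsilon=1/P$, so that $L$ is polynomial in $P$. Apply Proposition 3 with $\zeta=P^{-2}$. Every $\mathrm{poly}(P)$-regular linear network with $M=o(\sqrt P/\log^2P)$ then has error at least $(1-o(1))\epsilon$. A nonlinear layer with $O(\log^2P)$ bits has error at most $\epsilon^2$.

## 3 Discussion

Limited capacity and slow optimization are two known reasons for an SSM to rely on memorization. Our results identify a third. A state can be large enough to hold every relevant fact, while no linear update of the given depth can keep it current. Richer transition matrices do not remove this obstruction. It is removed by more depth, by a much larger state, or by gates that read the state they control.

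The results have limits. The hard distributions are nested as deeply as the network, and we make no claim for uniformly sampled keys. For very deep networks, the finite-length bounds take effect only at very large lengths, and Proposition 4(b) shows that this is unavoidable on sparse contexts. Our upper and lower bounds at finite length differ by one layer. Finally, the work is theoretical, and we do not show that training finds our constructions.

## References

- J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
- A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. *STOC*, 2008.
- R. Ellis. *Lectures on Topological Dynamics*. Benjamin, 1969.
- D. Eppstein and M. T. Goodrich. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. arXiv:0704.3313, 2007.
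- A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- Z. Hu, Y. Xu, S. Li, Z. Li, and W. Wang. Why edits erase untouched facts: Capacity separation in delta-rule memory. arXiv:2612.13272, 2026.
- S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
- J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.
- Y. Koren, A. Ben-Kish, R. Giryes, L. Wolf, and I. Zimerman. On the recall scaling laws in Mamba: A theoretical and mechanistic study via hashing. arXiv:2609.07681, 2026.
- K. Krohn and J. Rhodes. Algebraic theory of machines I. *Trans. AMS*, 1965.
- W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.
- P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
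- K. Numakura. On bicompact semigroups. *Math. J. Okayama Univ.*, 1952.
- C. F. Park and F. Yang. When less memory helps: Selective recall and compression pressure in recurrent models. arXiv:2611.40596, 2026.
- Y. Sarrof, Y. Veitsman, and M. Hahn. The expressive capacity of state space models: A formal language perspective. arXiv:2405.17394, 2024.
- W. L. Tong, A. Lotfi, E. Abbe, K. Vaggelakos, V. Banna, E. Littwin, J. Susskind, C. Pehlevan, and E. Malach. On the importance of gating: Memorization vs. in-context learning in state space models. arXiv:2609.16540, 2026.
- S. Yang, J. Kautz, and A. Hatamizadeh. Gated delta networks: Improving Mamba2 with delta rule. arXiv:2412.06464, 2024.
- R. Zattra et al. Where should a gate look? Input vs. state gating in diagonal state space models. arXiv:2611.11336, 2026.
- N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

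## Appendix A: Related Work

**Retrieval with Revisions.** Sarrof et al. (2024) show that SSMs can maintain a flip-flop at all lengths. Our $P$-coordinate solution consists of $P$ flip-flops. Koren et al. (2026) find experimentally that depth helps with repeated keys. Hu et al. (2026) bound the capacity of coupled delta-rule updates under revisions, and show a gain when old values are supplied externally. Our lower bounds do not depend on the update rule, and they allow lower layers to try to supply such values.

**Linear and Nonlinear Recurrences.** Zattra et al. (2026) separate input gating from state gating for scalar models. Park and Yang (2026) observe that state-dependent saving takes two linear layers but only one nonlinear layer. Merrill et al. (2026) obtain conditional separations through circuit classes. Such classes cannot separate the models on our task, which one diagonal layer solves in dimension $P$.

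Zubić et al. (2026) turn multi-layer SSMs into multi-round communication protocols and derive lower bounds for function composition. Our notion of a summary builds on that idea. We show that a depth barrier already occurs for one lookup, and we determine the exact threshold and state dimension at unbounded length.

**Streaming and Algebraic Methods.** Eppstein and Goodrich (2007) recover small sets from power sums, which we use in Proposition 4(b). They also prove a lower bound under false deletions for algorithms whose state is independent of update order. Kallaugher and Price (2020) separate streaming algorithms from linear sketches under promises on the stream. Our networks are more general than such sketches, since their updates need not commute and may depend on lower layers.

The block hierarchy in Proposition 4(b) follows Bentley and Saxe (1980). Proposition 4(a) draws on round elimination (Miltersen et al., 1998) and tree pointer jumping (Chakrabarti et al., 2008). For Proposition 2, we borrow pointwise limits of iterates from enveloping semigroups (Ellis, 1969), and the view of a network as a cascade from Krohn and Rhodes (1965).

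## Appendix B: Detailed Theory

### B.1 Retrieval at all lengths - extended version

**Proof of Proposition 1.** Keep $s$ slots, each holding the binary code of a key, or zero if empty. On a token with key $k$, let $v$ be the code of $k$ for a flip and zero for a confirmation. Update slot $j$ by $h_j\leftarrow(1-g_j)h_j+g_jv$.

Set $g_j=1$ if slot $j$ holds $k$. Also set $g_j=1$ if the token is a flip, no slot holds $k$, and $j$ is the first empty slot. In all other cases, including blanks, set $g_j=0$. On an $s$-sparse context, the slots always list the exceptions. ∎

**Proof of the upper bounds in Proposition 2.** Dimension $P$ suffices at depth one: overwrite coordinate $k$ whenever key $k$ occurs.

For depth $s+1$, keep registers $r_1,\dots,r_s\in[P]$ and flags $f_1,\dots,f_s\in\{0,1\}$, with all flags initially zero. The invariant is that the flagged registers list the exceptions without repetition. Blanks change nothing. On a token with key $k$, put

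$$r_0=k,\qquad a_i=\mathbf 1[r_i\ne k],\qquad p_1=\mathbf 1[\text{the token is a flip}],\qquad p_{i+1}=p_ia_if_i,$$

and update simultaneously

$$r_i'=r_i+p_i(r_{i-1}-r_i),\qquad f_i'=p_i+(1-p_i)a_if_i.$$

This first unflags $k$. For a flip, it then inserts $k$ at the front and shifts keys as far as the first unflagged register. Such a register exists by sparsity, so the invariant is preserved.

Store $r_1$ in layer $1$ and $f_s$ in layer $s+1$. For $1\le i<s$, store $(f_i,r_{i+1},u_i)$ in layer $i+1$, where $u_i=f_ir_{i+1}$. The quantities $r_i,a_i,p_i$ are determined by the token and layers $1,\dots,i$. Hence $f_i'$ and

$$r_{i+1}'=r_{i+1}+p_ia_i(f_ir_i-u_i),\qquad u_i'=p_ir_{i+1}'+(1-p_i)a_iu_i$$

are affine in the state of layer $i+1$, as (1) requires.

The states form a finite set of integer vectors of dimension $3s-1$. They are therefore bounded and separated, and the coefficients extend to continuous functions. Replacing keys by their binary codes gives at most $s(2d+1)$ binary coordinates. ∎

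For the lower bound, we need a class of maps that is closed under limits. Call a map $f$ from a subset of $\mathbb R^N$ to $\mathbb R^N$ *layerwise affine* if, for each $i$ and each fixed $h^{<i}$, the component $f(h)^i$ is an affine function of $h^i$ alone. Equivalently, for points $h_1,\dots,h_r$ of the domain that agree below layer $i$,

$$\sum_a\lambda_a=0\ \text{ and }\ \sum_a\lambda_ah_a^i=0\quad\Longrightarrow\quad\sum_a\lambda_af(h_a)^i=0.$$

This property is preserved by restriction, composition and pointwise limits. It does not require continuity.

Write $\bar f$ for the affine map that $f$ induces on the first layer. It is defined on the affine hull of the first-layer projection of the domain. Its *rank* is the dimension of its image. Products of maps denote composition, with the rightmost map applied first.

A *store* of depth $D$ and capacity $s$ on a finite key set $K$ consists of:

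- a nonempty compact set $\Omega\subset\mathbb R^{n_1}\times\dots\times\mathbb R^{n_D}$;
- a locally constant map $E$ from $\Omega$ to the subsets of $K$ of size at most $s$, for which we write $\Omega_j=\{h\in\Omega:|E(h)|\le j\}$;
- for each $k\in K$, layerwise affine maps $C_k:\Omega\to\Omega$ and $F_k:\Omega_{s-1}\to\Omega$ with

$$E(C_kh)=E(h)\setminus\{k\},\qquad E(F_kh)=E(h)\cup\{k\}.$$

A network that solves $s$-sparse retrieval at all lengths gives a store on $[P]$. Take $\Omega$ to be the closure of its states on $s$-sparse contexts. The separation $\gamma$ extends $E$ to a locally constant map on $\Omega$. Let $C_k$ and $F_k$ be the updates for $k^+$ and $k^-$. They satisfy the required identities on the states reached by $s$-sparse contexts, and hence on the closure by continuity.

We say that a map $f$ *clears* $X\subseteq K$ if $E(fh)=E(h)\setminus X$ throughout its domain.

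**Lemma 6 (Limits of powers).** *Let $\Omega'\subseteq\Omega$ be nonempty and compact, and let $f:\Omega'\to\Omega'$ be layerwise affine. There are positive integers $\nu_1,\nu_2,\dots$ such that $\bar f^{\nu_j}$ converges to an idempotent affine map. The sequence $f^{\nu_j}$ has a pointwise cluster point $f^\omega:\Omega'\to\Omega'$, which is layerwise affine and induces this idempotent on the first layer. If $f$ clears $X$, so does $f^\omega$.*

*Proof.* The map $\bar f$ preserves the first-layer projection of $\Omega'$. This set is compact and contains an affine basis of its hull, so the powers of $\bar f$ are bounded. Their closure is a compact topological semigroup. Every nonempty compact Hausdorff topological semigroup contains an idempotent (Numakura, 1952), which gives the exponents.

By Tychonoff's theorem, the set of all maps $\Omega'\to\Omega'$ is compact under pointwise convergence, so a cluster point exists. The remaining properties are closed under pointwise limits, since the level sets of $E$ are closed. ∎

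The next lemma makes a family of operations indistinguishable to the first layer. It discards at most one key per first-layer dimension.

**Lemma 7 (Absorption).** *Let $\Omega'\subseteq\Omega$ be nonempty and compact. Let $e_0$ and $G_k$, for $k\in K\setminus X_0$, be layerwise affine self-maps of $\Omega'$. Suppose that $e_0$ clears $X_0$, that $G_k$ clears $X_0\cup\{k\}$, and that $\bar e_0$ is idempotent of rank at most $n_1-|X_0|$.*

*Then there are $X\supseteq X_0$ and a layerwise affine $e:\Omega'\to\Omega'$ clearing $X$ such that:*

1. *$\bar e$ is idempotent of rank at most $n_1-|X|$, and in particular $|X|\le n_1$;*
2. *for every $k\in K\setminus X$, the map $(eG_ke)^\omega$ clears $X\cup\{k\}$ and induces $\bar e$ on the first layer.*

*Proof.* Start with $(X,e)=(X_0,e_0)$. For $k\notin X$, let $u=(eG_ke)^\omega$. This map clears $X\cup\{k\}$, and $\bar u$ is an idempotent with $\bar u=\bar e\bar u=\bar u\bar e$. Thus the image of $\bar u$ is an affine subspace of the image of $\bar e$.

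If the images coincide, then $\bar u$ fixes the image of $\bar e$ pointwise, so $\bar u=\bar u\bar e=\bar e$. Otherwise $\bar u$ has smaller rank, and we replace $(X,e)$ by $(X\cup\{k\},u)$. Each replacement preserves property 1. After finitely many replacements, property 2 holds as well. ∎

**Lemma 8 (One layer per exception).** *Every store with $1\le D\le s$ satisfies $|K|\le n_1+\dots+n_D$.*

*Proof.* We use induction on $D$. Applying all the $C_k$ to any point gives $h_0\in\Omega$ with $E(h_0)=\emptyset$.

*Step 1: hide confirmations.* Apply Lemma 7 on $\Omega$, with $X_0=\emptyset$, $e_0$ the identity and $G_k=C_k$. We obtain $X$ and $e$. For each $k\notin X$, the map $C_k'=(eC_ke)^\omega$ clears $X\cup\{k\}$ and agrees with $e$ on the first layer.

If $D=1$, this says that $C_k'=e$. But these two maps send $F_kh_0$ to points with exception sets $\emptyset$ and $\{k\}$ respectively. So no key lies outside $X$, and $|K|\le n_1$. From now on let $D\ge2$, so that $s\ge2$.

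*Step 2: use one spare exception.* For $k\notin X$, put $G_k=C_k'F_k$. This is a self-map of $\Omega_{s-1}$ that clears $X\cup\{k\}$. The restriction of $e$ to $\Omega_{s-1}$ still induces an idempotent, of no larger rank.

Apply Lemma 7 on $\Omega_{s-1}$ to these maps, starting from $(X,e)$. We obtain $X'\supseteq X$ with $|X'|\le n_1$, and a map $e'$. For each $k\notin X'$,

$$C_k^*=(e'C_k'F_ke')^\omega$$

clears $X'\cup\{k\}$ and induces $\bar e'$ on the first layer. Let $\nu_j$ be the exponents that define it.

*Step 3: hide flips.* Replace $C'_k$ by $e$ in this product, and consider

$$T_k=e'\,e\,F_k\,e'\qquad\text{on}\qquad\Omega^{(k)}=\{h\in\Omega:|E(h)\cup\{k\}|\le s-1\}.$$

The set $\Omega^{(k)}$ is compact, lies between $\Omega_{s-2}$ and $\Omega_{s-1}$, and is preserved by each factor. Thus $T_k$ is a well-defined self-map. Each of its positive powers changes the exception set by $E\mapsto(E\setminus X')\cup\{k\}$.

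Since $e$ and $C_k'$ agree on the first layer, so do $T_k$ and $e'C_k'F_ke'$. Let $F_k^*$ be a pointwise cluster point of $T_k^{\nu_j}$. It is layerwise affine, changes the exception set as $T_k$ does, and acts as $\bar e'$ on the first layer.

*Step 4: remove the first layer.* Let $z=(e'h_0)^1$, so that $\bar e'(z)=z$. Define

$$\Omega^*=\{h\in\Omega_{s-1}:h^1=z,\ E(h)\subseteq K\setminus X'\}.$$

This set is compact and contains $e'h_0$. For $k\notin X'$, the map $C_k^*$ preserves $\Omega^*$, and $F_k^*$ sends $\Omega^*\cap\Omega_{s-2}$ into $\Omega^*$.

Dropping the constant first layer gives a store of depth $D-1$ and capacity $s-1$ on $K\setminus X'$. By induction, $|K|-|X'|\le n_2+\dots+n_D$. Adding $|X'|\le n_1$ finishes the proof. ∎

Applying Lemma 8 to the store of a network gives $N\ge P$ whenever $D\le s$. This completes the proof of Proposition 2.

### B.2 Retrieval at finite length - extended version

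**Proof of Proposition 3.** After each update, add independent noise uniform on $[-\delta,\delta]^N$. We show that small noise barely changes the output and hides the rounding of a composed update.

*The output.* Unrolling (1) bounds the norm of each noiseless layer by $R=2L\Lambda^2$. Use hats for the noisy run, and let $\xi_t$ be the noise. Then

$$\hat h^i_t-h^i_t=\hat A_i(\hat h^i_{t-1}-h^i_{t-1})+(\hat A_i-A_i)h^i_{t-1}+(\hat b_i-b_i)+\xi_t^i.$$

Put $\Delta_i=\max_{t\le L}\|\hat h_t^i-h_t^i\|$ and $\Gamma=3L^2\Lambda^4$. Unrolling again gives

$$\Delta_i\le L\Lambda\Big(\Lambda(R+1)\sum_{j<i}\Delta_j+N\delta\Big)\le\Gamma\Big(\sum_{j<i}\Delta_j+N\delta\Big).$$

Hence $\sum_i\Delta_i\le(1+\Gamma)^DN\delta$. Choose $\delta=\zeta/(\Lambda N(1+\Gamma)^D)$. The output probabilities then change by at most $\zeta$, and each noisy layer has norm at most $R+1$.

*The summaries.* Given an interval's tokens and the incoming $h^{<i}$, the first stage samples the noise for all steps but the last and runs the layers below $i$. For each $r\le i$, this determines the affine map from the incoming $h^r$ to its outgoing value before the last noise. These maps have at most $M$ entries to list, each of magnitude at most $R$.

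The message lists the entries rounded to multiples of $\delta/(LN^2(R+2))$. This takes $O(MD\log(\Lambda LN/\zeta))$ bits. The second stage applies the rounded maps and adds the last noise.

Rounding moves the result by at most $\delta/L$ in $\ell_1$ norm. Shifting the uniform law on a cube of side $2\delta$ by a vector $v$ changes it by at most $\|v\|_1/(2\delta)$ in total variation. The simulation error is therefore at most $1/L$. ∎

Write $\mathrm{TV}(Z\mid\mathcal A;\,Z)$ for the total variation distance between the conditional and unconditional laws of $Z$, and similarly for two conditional laws. We use the following standard information bound.

**Lemma 9 (Short messages).** *Let $X_1,\dots,X_n$ be independent, and let $Z$ take at most $2^B$ values. For each $a$, let $\mathcal A_a$ be an event determined by $X_a$ with probability at least $p$. Then $t_a=\mathrm{TV}(Z\mid\mathcal A_a;\,Z)$ satisfies*

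$$\sum_at_a^2\le B/p,\qquad\sum_at_a\le\sqrt{nB/p}.$$

*Proof.* Data processing and Pinsker's inequality give $I(Z;X_a)\ge p\,\mathrm{KL}(Z\mid\mathcal A_a\,\|\,Z)\ge2pt_a^2$. Independence gives $\sum_aI(Z;X_a)\le I(Z;X_1,\dots,X_n)\le B\ln2$. The second bound follows from the first by Cauchy–Schwarz. ∎

We also use a direct consequence of the definition of summaries.

> **(S)** Suppose two experiments give the same law to the history before an interval. Then the laws of the pair (history, outgoing $h^{\le i}$) differ in total variation by at most $2/L$ plus the expected distance, given the history, between the two laws of the message.

Indeed, replacing the outgoing state by its simulation costs $1/L$ in each experiment, and the second stage cannot increase total variation.

**Proof of Proposition 4(a).** For a set $Q$ of reserved keys and a bit $v$, define a distribution $\mu_i(Q,v)$ on pairs consisting of a word and a *candidate* key $\kappa$.

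At level $0$, let $\kappa$ be the least key outside $Q$. The word is $\kappa^-$ if $v=1$, and $\kappa^+$ if $v=0$.

At level $i+1$, proceed as follows.

1. Draw $J$ uniformly from $[m]$.
2. For $j=1,\dots,m$, draw the child $(w_j,\kappa_j)$ from $\mu_i(Q\cup\{\kappa_1,\dots,\kappa_{j-1}\},\mathbf 1[j=J])$.
3. Draw $S\in\{0,1\}^m$ uniformly, subject to $S_J=v$.
4. Form a *closing block* whose $j$th token is $\kappa_j^+$ if $S_j=0$, and a blank otherwise.
5. Return $w_1\cdots w_m$ followed by the closing block, with candidate $\kappa_J$.

By induction, a level-$i$ word has a fixed length, avoids $Q$, and contains its candidate. Its exception set is $\{\kappa\}$ if $v=1$, and empty if $v=0$.

A level-$1$ word contains exactly one flip. At each higher level, only child $J$ leaves an exception behind, and later children avoid that key. So a level-$i$ word is $i$-sparse for $i\ge1$.

Draw the context and query from $\mu_D(\emptyset,v)$, with $v$ uniform. At most $D(m-1)<P$ keys are ever reserved, so this is well defined. The length is $m^D+\sum_{i=1}^Dm^i\le3m^D$, and we pad the front with blanks. The query is an exception exactly when $v=1$.

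Let $\theta=4\sqrt{B/m}$.

*Claim.* Fix $Q$, the starting position of a level-$i$ word, and a reachable incoming state. The laws of the pair (outgoing $h^{\le i}$, candidate) under $v=0$ and $v=1$ are within total variation $i\theta$.

For $i=0$, there are no layers and the candidate is deterministic. Assume the claim for $i$, and consider level $i+1$.

The history before the closing block, including $J$ and all candidates, has the same law for both values of $v$. Let $\sigma$ consist of $\kappa_1,\dots,\kappa_m$ and the state $h^{\le i}$ just before that block. The block's message $Z$ for layers $\le i+1$ is drawn from $(\sigma,S)$ alone. For $S$ uniform on $\{0,1\}^m$ and $\sigma$ fixed, put

$$t_j(\sigma)=\mathrm{TV}(Z\mid S_j=0;\ Z\mid S_j=1)=2\,\mathrm{TV}(Z\mid S_j=1;\ Z).$$

Lemma 9 gives $\frac1m\sum_jt_j(\sigma)\le2\sqrt{2B/m}$ for every $\sigma$. By (S), the distance in the claim is at most $\mathbb E\,t_J(\sigma)+2/L$.

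Let $\sigma^\circ$ be distributed as $\sigma$ would be if every child had bit $0$. Conditional on $J=j$, the experiments producing $\sigma$ and $\sigma^\circ$ differ only in the bit of child $j$. That child affects the result only through its candidate and its outgoing $h^{\le i}$. Conditioning on the earlier children and applying the inductive claim shows that the two laws are within $i\theta$. Since $0\le t_j\le1$,

$$\mathbb E\,t_J(\sigma)+\frac2L\le i\theta+\mathbb E\,\frac1m\sum_jt_j(\sigma^\circ)+\frac1m\le i\theta+2\sqrt{\frac{2B}m}+\frac1m\le(i+1)\theta.$$

This proves the claim. At $i=D$, it bounds the accuracy of every readout by $\frac12+\frac12D\theta$. ∎

**Proof of Proposition 4(b).** Put $\phi(k)=(k,k^2,\dots,k^s)$. By Newton's identities, the *sketch* $\sum_{k\in X}\phi(k)$ determines any $X\subseteq[P]$ with $|X|\le s$. We read a vector that is not such a sketch as the empty set.

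A *$j$-block* is an aligned interval of $m^j$ positions. The exceptions of a block, read on its own, are also exceptions of the prefix that ends with it. On an $s$-sparse context there are at most $s$ of them.

For $j=0,\dots,D-1$, *generation $j$* has $m$ cells, one for each $j$-block inside the current $(j+1)$-block. A cell holds zero until its block is complete, and then holds the sketch of that block's exceptions. Each cell also has $s$ flags. Flag $r$ equals $1$ when the cell has an $r$th smallest key and that key has not occurred since the block ended. The generation is reset at the start of each $(j+1)$-block.

Put the cells of generation $j$ in layer $j+1$, and its flags in layer $j+2$. We check that the updates have the form (1).

- Each flag is copied or set to a constant. The choice depends only on the position, the token and the cells in the layer below.
- A cell of generation $0$ is written directly from the token.
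- For $j\ge1$, the exceptions of a just-completed $j$-block are exactly the flagged keys of generation $j-1$, and no key is flagged twice. Its sketch is therefore $\sum(\text{flag})\,\phi(\text{key})$ over that generation. The keys are determined by layer $j$, and the updated flags are affine in the state of layer $j+1$. So this write is affine in that state too.

At any time, every position read so far lies in a completed block represented by some cell. Hence a key is an exception exactly when it is flagged in some generation. The dimension is $2smD$.

Finally, consider the composed update of a layer over an interval. Its matrix has a $0/1$ diagonal. Its other entries send each incoming flag to at most one cell, with a coefficient $\phi(k)$, because the flags are reset after each write. Its offset has $O(ms)$ integer entries of $O(s\log(mP))$ bits each. Listing these maps for all layers takes $O(Dms^2\log(mP))$ bits. ∎

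### B.3 Retrieval under random flips - extended version

We must show that the final state says little about whether the last occurrence of a typical key was flipped. We do so in two comparisons. First, the network cannot distinguish a flip after which the key drops out from a flip after which the key may recur. Second, flips of the latter kind are too numerous to record.

**Lemma 10 (Last flips are hidden).** *Consider a depth-$D$ stack with $B$-bit summaries at length $L=Pm^D$, and put*

$$\theta=5\sqrt{Bm}+\sqrt{\frac{B(1+\ln m)}{\epsilon m}},\qquad c_i=(2^i-1)\theta.$$

*Run a level-$i$ passage on $U$, where $i\le D$, from a fixed position and a fixed reachable incoming state. Let $H$ be the outgoing $h^{\le i}$. Let $Y_q$ indicate that the last occurrence of $q$ in the passage is flipped. Then*

$$\sum_{q\in U}\mathrm{TV}(H\mid Y_q=1;\ H)\le c_i\sqrt{|U|}.$$

*Proof.* The case $i=0$ is trivial. Assume the statement for $i$, and consider a level-$(i+1)$ passage on a nonempty set $U$. Call its $m$ sub-passages its children. Put $p_j=\Pr[J_q\ge j]=(m-j+1)/m$, and note that

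$$\frac1m\sum_jp_j^{-1/2}\le2,\qquad\sum_jp_j^{-1}\le m(1+\ln m).\tag{2}$$

Let $Y_{q,j}$ indicate a flip at the last occurrence of $q$ in child $j$. If $q\notin U_j$, let it be an independent Bernoulli$(\epsilon)$ variable. The $Y_{q,j}$ are then i.i.d. and independent of $\mathbf J=(J_q)_{q\in U}$, and $Y_q=Y_{q,J_q}$.

Given $Y_q=1$, the index $J_q$ is still uniform. By convexity and the triangle inequality,

$$\mathrm{TV}(H\mid Y_q=1;\ H)\le\frac1m\sum_j(\alpha_{q,j}+\beta_{q,j}),\tag{3}$$

where

$$\alpha_{q,j}=\mathrm{TV}(H\mid J_q=j,\,Y_{q,j}=1;\ \ H\mid J_q\ge j,\,Y_{q,j}=1),$$

$$\beta_{q,j}=\mathrm{TV}(H\mid J_q\ge j,\,Y_{q,j}=1;\ \ H).$$

*Bounding $\alpha$.* We have $\alpha_{q,m}=0$, so fix $j<m$. Let $W$ be the history through child $j$, consisting of $U_1,\dots,U_j$, the tokens and the network states. Let $\sigma$ be the state $h^{\le i}$ at the end of that child.

Given $W$, the remaining tokens are generated independently for each key of $U_j$, with $J_k$ uniform on $\{j,\dots,m\}$. Let $Z$ be the message of the remaining children for layers $\le i+1$. Its joint law with these per-key variables depends on $W$ only through $(\sigma,U_j)$. Under this conditional law, define

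$$t_q(\sigma,U_j)=\mathrm{TV}(Z\mid J_q=j;\ Z),\qquad q\in U_j.$$

Lemma 9 with $p=1/m$ gives $\sum_{q\in U_j}t_q\le\sqrt{Bm|U_j|}$.

The event $\{J_q\ge j,\ Y_{q,j}=1\}$ is determined by $W$. Given this event, $\{J_q=j\}$ is independent of $W$. So the two experiments in $\alpha_{q,j}$ give $W$ the same law, and (S) yields

$$\alpha_{q,j}\le\mathbb E[t_q\mid q\in U_j,\ Y_{q,j}=1]+2/L.$$

We now remove the conditioning on $Y_{q,j}$. Let $W^-$ be the history before child $j$, together with $U_j$. For $q\in U_j$, put

$$\tau_q=\mathrm{TV}(\sigma\mid W^-,\,Y_{q,j}=1;\ \ \sigma\mid W^-).$$

The inductive hypothesis, applied to child $j$, gives $\sum_{q\in U_j}\tau_q\le c_i\sqrt{|U_j|}$. Given $W^-$, the quantity $t_q$ is a function of $\sigma$ with values in $[0,1]$, so

$$\mathbb E[t_q\mid W^-,\,Y_{q,j}=1]\le\mathbb E[t_q\mid W^-]+\tau_q.$$

The variable $Y_{q,j}$ is independent of $W^-$, and $\mathbb E\sqrt{|U_j|}\le\sqrt{p_j|U|}$. Therefore

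$$\sum_{q\in U}\alpha_{q,j}\le\frac1{p_j}\,\mathbb E\sum_{q\in U_j}(t_q+\tau_q)+\frac{2|U|}L\le\big(\sqrt{Bm}+c_i\big)\sqrt{\frac{|U|}{p_j}}+\frac{2|U|}L.\tag{4}$$

*Bounding $\beta$.* Let $Z'$ be the message of the whole passage for layers $\le i+1$. By (S) and the triangle inequality,

$$\beta_{q,j}\le\mathrm{TV}(Z'\mid J_q\ge j,\,Y_{q,j}=1;\ Z'\mid J_q\ge j)+\mathrm{TV}(Z'\mid J_q\ge j;\ Z')+\frac2L.$$

By Lemma 9, the middle terms sum over $q$ to at most $\sqrt{B|U|/p_j}$.

For the first terms, put $u_{q,j}=\mathrm{TV}(Z'\mid\mathbf J,\,Y_{q,j}=1;\ Z'\mid\mathbf J)$. Applying Lemma 9 conditionally on $\mathbf J$ gives $\sum_{q,j}u_{q,j}^2\le B/\epsilon$. Since $Y_{q,j}$ is independent of $\mathbf J$, each first term is at most

$$\mathbb E[u_{q,j}\mid J_q\ge j]\le\sqrt{\mathbb E[u_{q,j}^2]/p_j}.$$

Cauchy–Schwarz over the pairs $(q,j)$, together with (2), now gives

$$\frac1m\sum_{q,j}\beta_{q,j}\le\sqrt{\frac{B|U|(1+\ln m)}{\epsilon m}}+2\sqrt{B|U|}+\frac{2|U|}L.\tag{5}$$

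*Combining the bounds.* Since $L\ge2P$, we have $4|U|/L\le2\le2\sqrt{B|U|}$. By (2)–(5), the sum in the lemma is at most

$$\left(2c_i+2\sqrt{Bm}+4\sqrt B+\sqrt{\frac{B(1+\ln m)}{\epsilon m}}\right)\sqrt{|U|}\le(2c_i+\theta)\sqrt{|U|}=c_{i+1}\sqrt{|U|},$$

where we used $4\le3\sqrt m$. ∎

**Proof of Proposition 5.** Let $H$ be the final state, and put $\tau_q=\mathrm{TV}(H\mid Y_q=1;\ H)$. Let $\mathcal G$ be the event that the model answers $-y(q)$ on query $q$. Its error on this query is

$$\epsilon+\Pr[\mathcal G]-2\epsilon\Pr[\mathcal G\mid Y_q=1]\ \ge\ \epsilon+(1-2\epsilon)\Pr[\mathcal G]-2\epsilon\tau_q\ \ge\ \epsilon(1-2\tau_q).$$

By Lemma 10, the average of $\tau_q$ over $q$ is at most $2^D\theta/\sqrt P$.

Our choice of $m$ satisfies $\epsilon^{-1/2}\le m\le2\epsilon^{-1/2}$. Since $\epsilon\le1/2$, we also have $\ln(1/\epsilon)\ge\ln2$ and $1+\ln m\le3\ln(1/\epsilon)$. Hence

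$$2\theta\le2\left(\frac{5\sqrt2}{\sqrt{\ln2}}+\sqrt3\right)\sqrt{\frac{B\ln(1/\epsilon)}{\sqrt\epsilon}}\le21\sqrt{\frac{B\ln(1/\epsilon)}{\sqrt\epsilon}},$$

which proves the lower bound.

For the upper bound, condition on the key sequence. At any position, the number of exceptions is binomial, with at most $P$ trials and success probability $\epsilon$. Put $s=\lceil6\epsilon P+\log_2(L/\epsilon^2)\rceil$. The probability of at least $s$ exceptions is at most

$$(e\epsilon P/s)^s\le2^{-s}\le\epsilon^2/L.$$

By a union bound over positions, the context is $s$-sparse with probability at least $1-\epsilon^2$. On this event the layer of Proposition 1 is correct. Since $1/\epsilon\le P\le L$, it uses $sd=O((\epsilon P+\log L)\log P)$ bits. ∎
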